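# A CLASSIFICATION OF ROBUST NORMS REALIZABLE BY BLACK-BOX ELLIPTIC PRECONDITIONERS FOR A DISTRIBUTED OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimality system of an elliptic control problem with distributed control and observation, on quasi-uniform meshes of size $h$ and with regularization parameter $0<\nu\le1$. A continuum of norms makes this system well conditioned uniformly in $h$ and $\nu$. We ask which of these norms can be realized from preconditioners for second-order operators of which only a spectral bound is known. A realization is a fixed linear combination of products of such preconditioners with stiffness, mass and inverse mass matrices, and it must work for all preconditioners that obey the bound.

For products of bounded length and large $\sqrt\nu\,h^{-2}$, the realizable robust norms for the state-adjoint system are, up to uniform equivalence, the members of a single sequence $\mathcal P_j$, $j\in\mathbb Z$. The sequence is generated from the norm of Schöberl and Zulehner by a solution of a polynomial Pell equation, and their norm is its only block diagonal member. For the intermediate norms $\mathcal P_\theta$ we determine the necessary number of consecutive preconditioner calls, including the leading constant, when the number of stiffness matrices before the first and after the last call is bounded. This number is asymptotically proportional to $\operatorname{dist}(\theta,\mathbb Z)\log(\sqrt\nu\,h^{-2})$. The Schur complement norms, $\theta=\pm1/2$, attain the maximal cost.

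**Key words.** saddle point problems, robust preconditioners, inexact solves, lower bounds, Pell equation, optimal control problems

**AMS subject classifications.** 65F08, 65F10, 65Y20, 49M15

## 1. Introduction.

The subject of this paper is the linear system

$$
\begin{pmatrix} M&0&K\\ 0&\nu M&-M\\ K&-M&0\end{pmatrix}
\begin{pmatrix}y\\u\\p\end{pmatrix}=\begin{pmatrix}b\\0\\0\end{pmatrix}
\tag{1.1}
$$

for the state, the control and the adjoint state of a distributed control problem. Here $M$ is a mass matrix, $K$ is the stiffness matrix of $-\Delta+1$, and $\nu$ is the regularization parameter.

Schöberl and Zulehner [11] showed that Brezzi's conditions hold for (1.1), uniformly in $\nu$ and in the mesh size $h$, in the norms given by

$$
M+\sqrt\nu K,\qquad \nu M,\qquad \nu^{-1}(M+\sqrt\nu K). \tag{1.2}
$$

The resulting method needs no exact elliptic solve. It works with every preconditioner $\hat Y$ such that

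$$
(1-q)\,\hat Y\le M+\sqrt\nu K\le\hat Y \tag{1.3}
$$

for a fixed $q<1$. The price is that the mass matrix in the first block of (1.1) is preconditioned by a differential operator. The authors defend this choice by remarking that the obvious alternative has a fourth-order Schur complement, which is much harder to precondition.

Later work made this choice appear to be one among many. Pearson and Wathen [9] found an approximation of the fourth-order Schur complement, accurate within a factor of 2, whose inversion takes two solves with $M+\sqrt\nu K$. Zulehner [12] characterized the robust block diagonal norms and obtained a whole scale of them by interpolation, with (1.2) at the midpoint; see also Herzog [6] and Beigl, Sogn and Zulehner [3]. A fourth-order norm for the state is used by Mardal, Nielsen and Nordaas [7]. For the general passage from norms to preconditioners see Mardal and Winther [8].

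With exact solves all these norms are equally good. With inexact solves there is a known difficulty: spectral equivalence is not inherited by squares, see Braess and Peisker [5]. A sufficiently accurate inner iteration repairs this, and logarithmically many steps are enough. That observation concerns one particular construction, however. It does not exclude a cheaper one, for example one that combines preconditioners for several shifted operators or couples the state and the adjoint state. We know of no earlier lower bound that covers such constructions.

Here we admit preconditioners of the quality (1.3) for all operators $\sqrt\nu K+sM$, $s\ge0$, and all fixed polynomial expressions in them. As in [11], an expression has to work whenever the spectral bounds hold. Let $\Lambda$, which is of order $\sqrt\nu\,h^{-2}$, be the largest eigenvalue of $\sqrt\nu M^{-1}K$, and put

$$
\rho=\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}}. \tag{1.4}
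$$

For quasi-uniform meshes, $\nu\le1$ and large $\Lambda$ we prove the following.

1. If three norms for $y$, $u$ and $p$ satisfy Brezzi's conditions uniformly and are realized by expressions of bounded degree, then they are uniformly equivalent to (1.2) (Theorem 4.2).
2. If $u$ is eliminated and the norm may couple $y$ and $p$, further norms can be realized with bounded degree. Up to uniform equivalence they form one explicit sequence $\mathcal P_j$, $j\in\mathbb Z$ (Theorem 3.3).
3. This sequence lies in a scale $\mathcal P_\theta$, $\theta\in\mathbb R$, which for $|\theta|\le1/2$ is equivalent to the scale of [12]. If the number of multiplications by $K$ before the first and after the last call is bounded, the least number of consecutive calls that realizes $\mathcal P_\theta$ uniformly is
$$
2\operatorname{dist}(\theta,\mathbb Z)\,\frac{\log\Lambda}{\log(1/\rho)}+O(\log\log\Lambda).
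$$
For indefinite or nonsymmetric preconditioners, measured in the norm $\mathcal P_\theta$, the leading term is halved (Theorem 3.2).

The lower bounds come from extrapolating an expression from good preconditioners to preconditioners of rank one. Treating an algorithm as a polynomial in its oracle is the polynomial method of query complexity, see Beals et al. [2]. The polynomial Pell equation goes back to Abel [1]. The upper bounds for non-integer $\theta$ use standard tools: accurate inner iterations as in [5], and sums of resolvents for fractional powers, see Bonito and Pasciak [4].

Section 2 defines the class of preconditioners and proves the basic estimate. Section 3 contains the cost bounds and the classification in algebraic form. Section 4 returns to (1.1), and Section 5 discusses the scope of the results.

For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite. The Euclidean and spectral norms are written $\|\cdot\|$. A symmetric positive definite matrix is identified with the norm it induces.

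## 2. A class of preconditioners built from inexact solves.

Let $L$ be a symmetric positive definite matrix with set of eigenvalues $\Sigma$ and largest eigenvalue $\Lambda$, and let $Y=I+L$. In the application, $L=\sqrt\nu\,M^{-1/2}KM^{-1/2}$. We assume throughout that

$$
\min\Sigma\le1\le\Lambda,\quad\text{and consecutive elements of }\Sigma\text{ have ratio at most }c_0. \tag{2.1}
$$

Then $[x/c_0,x]$ contains an eigenvalue for every $x\in[1,\Lambda]$. We fix an eigenvalue $\lambda_0\in[1/c_0,1]$.

Fix $q\in(0,1)$. A family $R=(R_s)_{s\ge0}$ of symmetric matrices is *admissible* if

$$
(1-q)(L+sI)^{-1}\le R_s\le (L+sI)^{-1}\qquad\text{for all } s\ge0.
$$

For $s=1$ this is (1.3). A *formula* is a finite sum

$$
F[R]=\sum_\omega C_\omega\otimes\omega ,
$$

where each $\omega$ is a word, possibly empty, in the letters $L$ and $R_s$. The $C_\omega$ are real $\ell$-by-$\ell$ matrices, and we need only $\ell=1,2$. The words and coefficients may depend on $L$ and $q$ in any way, but not on $R$.

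The *depth* $n$ is the largest number of letters $R_s$ in a word. The *outer degree* $m$ is the largest number of letters $L$ in a word that are not enclosed between two letters $R_s$. A fixed linear algorithm with $n$ preconditioner calls and $m$ multiplications by $L$ gives a formula of depth at most $n$ and outer degree at most $m$. Neither the number of words nor the number of enclosed letters $L$ is restricted.

Let $\mathcal P>0$. We call $F$ a *preconditioner in the norm $\mathcal P$* with constant $\beta$ if, for every admissible $R$, the singular values of $\mathcal P^{1/2}F[R]\mathcal P^{1/2}$ lie in $[1,\beta]$. We say that $F$ *realizes* $\mathcal P$ if in addition $F[R]$ is always symmetric and positive definite, that is,

$$
\mathcal P^{-1}\le F[R]\le\beta\,\mathcal P^{-1}\qquad\text{for every admissible }R.
$$

This is the requirement that [11, Section 3] places on the preconditioners for its norms.

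A *symbol* is a function $N$ on $\Sigma$ whose values are $\ell$-by-$\ell$ matrices. It defines a block matrix by $N(L)(\xi\otimes e)=N(\lambda)\xi\otimes e$ for $Le=\lambda e$. The symbol $f$ of a formula is obtained by replacing $L$ with $\lambda$ and $R_s$ with $(\lambda+s)^{-1}$. Thus $f(L)$ is the value of $F$ for exact solves, which are admissible.

We first pass from admissible families to possibly singular ones.

**Lemma 2.1.** *Let $N$ be a symmetric positive definite symbol and $F$ a formula of depth $n$ with*

$$
\|N(L)^{1/2}F[R]N(L)^{1/2}\|\le\beta\qquad\text{for every admissible }R. \tag{2.2}
$$

*Then the left-hand side is at most $\beta\rho^{-n}$ for every symmetric family with $0\le R_s\le(2-q)(L+sI)^{-1}$.*

*Proof.* Put $\bar R_s=(1-q/2)(L+sI)^{-1}$ and $x_0=(2-q)/q$. The family

$$
R_s(x)=\bar R_s+\frac{x}{x_0}\,(R_s-\bar R_s)
$$

is admissible for $|x|\le1$ and equals $R$ at $x=x_0$. Between any two unit vectors, $N(L)^{1/2}F[R(x)]N(L)^{1/2}$ gives a polynomial in $x$ of degree at most $n$ that is bounded by $\beta$ on $[-1,1]$. By the extremal property of the Chebyshev polynomial $T_n$, see Rivlin [10], its modulus at $x_0$ is at most $\beta T_n(x_0)=\beta(\rho^{-n}+\rho^n)/2$. □

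The next theorem is the source of all our lower bounds. It produces polynomials whose degree is at most the outer degree, whatever the depth.

**Theorem 2.2.** *Let $F$ have depth $n$, outer degree $m$ and symbol $f$. Assume (2.2) with $\beta\ge1$, and put*

$$
E=\frac{2(n+1)^2\beta\rho^{-n}}{1-q}.
$$

*For every $\lambda\in\Sigma$ there are matrix polynomials $G_0,G_1,G_2$ of degree at most $m$ with*

$$
G_0(\lambda)+G_1(\lambda)=G_2(\lambda)=f(\lambda)
$$

*such that, for all $\mu\in\Sigma$ and with $\eta=\max(1,\mu/\lambda)$,*

$$
\begin{aligned}
\|N(\mu)^{1/2}G_0(\mu)N(\mu)^{1/2}\|&\le E,\\
\|N(\mu)^{1/2}G_1(\mu)N(\lambda)^{1/2}\|&\le E\,\eta^{1/2},\\
\|N(\mu)^{1/2}G_2(\mu)N(\mu)^{1/2}\|&\le E\,\eta .
\end{aligned}
$$

*Proof.* Let $G_0(L)$ be the sum of the terms of $F$ that contain no letter $R_s$. The first estimate is Lemma 2.1 with $R=0$. Every other word has the form

$$
\omega=L^aR_{s_1}L^{a_1}R_{s_2}\cdots L^{a_{k-1}}R_{s_k}L^b,\qquad 1\le k\le n,\quad a+b\le m.
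$$

Put $c_\omega=\prod_i\lambda^{a_i}/\prod_i(\lambda+s_i)$. Summing over these words, define

$$
G_1(\mu)=\sum_\omega c_\omega\,\mu^a\lambda^b\,C_\omega,\qquad
G_2(\mu)=G_0(\mu)+\sum_\omega c_\omega\,\mu^{a+b}\,C_\omega .
$$

The identities at $\lambda$ hold by construction. The estimates for $\mu=\lambda$ follow from them, from (2.2) for exact solves, and from the bound $\beta\rho^{-n}$ for $G_0$.

Let $\mu\ne\lambda$, and let $e,e'$ be unit eigenvectors for $\lambda,\mu$. Consider the rank-one family

$$
R_s=\frac{vv^T}{\lambda+s},\qquad v=e+te',\qquad |t|\le t_0=\sqrt{(1-q)/\eta}.
$$

Lemma 2.1 applies to it, because

$$
\frac{v^T(L+sI)v}{\lambda+s}=1+t^2\,\frac{\mu+s}{\lambda+s}\le1+t^2\eta\le2-q .
$$

For this family the word $\omega$ equals

$$
\frac{\prod_i(\lambda^{a_i}+t^2\mu^{a_i})}{\prod_i(\lambda+s_i)}\;L^avv^TL^b .
$$

Hence $F[R]$ is a polynomial in $t$ of degree at most $2n$, and

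$$
\begin{aligned}
(I\otimes e')^TF[R]\,(I\otimes e)&=t\,G_1(\mu)+O(t^3),\\
(I\otimes e')^TF[R]\,(I\otimes e')&=G_0(\mu)+t^2\,(G_2(\mu)-G_0(\mu))+O(t^4).
\end{aligned}
$$

Multiply both expressions on the left by $N(\mu)^{1/2}$, and on the right by $N(\lambda)^{1/2}$ and $N(\mu)^{1/2}$, respectively. By Lemma 2.1 the results have norm at most $\beta\rho^{-n}$ for $|t|\le t_0$.

A polynomial $g$ of degree at most $2n$ with $|g|\le1$ on $[-t_0,t_0]$ satisfies $|g'(0)|\le2n/t_0$ and $|g''(0)|/2\le2n^2/t_0^2$. This is Bernstein's inequality for the trigonometric polynomial $g(t_0\sin\varphi)$. Applied between unit vectors, it gives the second and third estimates. □

We also need to control a polynomial by its values on $\Sigma$.

**Lemma 2.3.** *Let $g(x)=\sum_i g_ix^i$ have degree at most $D$, put $c_1=(2c_0)^{D+1}$, and let $c_1\le a\le\Lambda$. If $|g|\le1$ on $\Sigma\cap[a/c_1,a]$, then*

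$$
|g(\lambda_0)|\le(D+1)2^D\qquad\text{and}\qquad |g_i|\le C(D,c_0)\,a^{-i}.
$$

*Proof.* Put $x_k=a(2c_0)^{-k}$, and choose eigenvalues $\mu_k\in[x_k/c_0,x_k]$ for $k=0,\dots,D$. They lie in $[a/c_1,a]$, and consecutive ones have ratio at least 2. Hence $|\lambda_0-\mu_i|\le\mu_i\le2|\mu_k-\mu_i|$ for $i\ne k$, and Lagrange's formula gives the first claim. The points $\mu_k/a$ lie in $[0,1]$ and are at least $1/c_1$ apart, so the same formula gives the second. □

## 3. Application to a class of saddle point matrices.

We now consider $\mathcal K=\mathcal K(L)$ with the symbol

$$
\mathcal K(\lambda)=\begin{pmatrix}1&\lambda\\ \lambda&-1\end{pmatrix}.
$$

This is (1.1) after scaling and elimination of the control, see Section 4. A matrix $\mathcal P>0$ is called *$\kappa$-robust* if all eigenvalues of $\mathcal P^{-1}\mathcal K$ have modulus in $[1/\kappa,\kappa]$. For such $\mathcal P$, being a preconditioner in the norm $\mathcal P$ means, up to scaling and factors $\kappa$, that $F[R]\mathcal K$ and its inverse are bounded in that norm, uniformly in $R$.

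The quadratic form of $\mathcal K(\lambda)$ has discriminant $1+\lambda^2$. The Pell equation $a^2-(1+\lambda^2)b^2=-1$ has the polynomial solution $a=\lambda$, $b=1$. It corresponds to the matrix

$$
U(\lambda)=\begin{pmatrix}0&1\\1&2\lambda\end{pmatrix},\qquad
U(\lambda)^{-1}=\begin{pmatrix}-2\lambda&1\\1&0\end{pmatrix},
$$

for which multiplication shows that

$$
U\mathcal KU=-\mathcal K. \tag{3.1}
$$

The eigenvalues of $U(\lambda)$ are $z=\lambda+\sqrt{1+\lambda^2}$ and $-1/z$. The eigenvectors are $v(z)$ and $v(-1/z)$, where $v(z)=(1,z)^T$, and they are orthogonal. Put $W=U^2>0$. For real $\theta$ define $\mathcal P_\theta$ by the symbol

$$
\mathcal P_\theta(\lambda)=(1+\lambda)\,W(\lambda)^{-\theta}.
$$

Then $\mathcal P_0=\operatorname{diag}(Y,Y)$ is the norm of [11], and $\mathcal P_{\theta-j}=U^j\mathcal P_\theta U^j$ for integers $j$. Two norms with different $\theta$ are not uniformly equivalent as $\Lambda\to\infty$.

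**Lemma 3.1.** *Every $\mathcal P_\theta$ is $\sqrt2$-robust. For $|\theta|\le1/2$,*

$$
\tfrac16\,\mathcal D_\theta\le\mathcal P_\theta\le6\,\mathcal D_\theta,\qquad
\mathcal D_\theta=\operatorname{diag}(Y^{1+2\theta},Y^{1-2\theta}).
$$

*Proof.* By (3.1), $\mathcal KW=W^{-1}\mathcal K$, and so $\mathcal KW^\theta=W^{-\theta}\mathcal K$. Thus $(W^\theta\mathcal K)^2=\mathcal K^2=(1+\lambda^2)I$. The eigenvalues of $\mathcal P_\theta^{-1}\mathcal K$ therefore have modulus $\sqrt{1+\lambda^2}/(1+\lambda)\in[1/\sqrt2,1]$.

The eigenvectors above give

$$
W^\theta=\frac1{1+z^2}\begin{pmatrix}z^{2\theta}+z^{2-2\theta}&z(z^{2\theta}-z^{-2\theta})\\ z(z^{2\theta}-z^{-2\theta})&z^{2+2\theta}+z^{-2\theta}\end{pmatrix}. \tag{3.2}
$$

The matrix $\operatorname{diag}(z^{2\theta},z^{-2\theta})W^\theta$ has positive eigenvalues and determinant 1. For $|\theta|\le1/2$ its trace is $(2z^2+z^{4\theta}+z^{-4\theta})/(1+z^2)\le3$, so its eigenvalues lie in $[1/3,3]$. Finally, $1+\lambda\le z\le2(1+\lambda)$. □

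In particular, $\mathcal D_{-1/2}=\operatorname{diag}(I,Y^2)$ is the norm behind [9]. The ideal spectrum is the same for all $\theta$, but the cost depends on $\theta$ as follows.

**Theorem 3.2.** *Assume (2.1). Let $j$ be an integer nearest to $\theta$, and put $\delta=2|\theta-j|\in[0,1]$. There is $C=C(\theta,q,c_0)$ with the following properties.*

1. *If $\delta=0$, then $\mathcal P_\theta$ is realized with depth 1, outer degree at most $2|j|$ and $\beta=1/(1-q)$.*
2. *Every formula of depth $n$ and outer degree $m$ that realizes $\mathcal P_\theta$ with constant $\beta$ satisfies*
$$
(n+1)^2\beta\,\rho^{-n}\ge C^{-(m+1)}\Lambda^{\delta}.
$$
*Conversely, there is such a formula with $\beta\le C$, $m\le2|j|$ and $\rho^{-n}\le C\Lambda^\delta$.*
3. *For preconditioners in the norm $\mathcal P_\theta$, both statements of part 2 hold with $\Lambda^{\delta/2}$ in place of $\Lambda^\delta$.*

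*Proof.* For part 1 take

$$
F[R]=(1-q)^{-1}\,U(L)^j\operatorname{diag}(R_1,R_1)\,U(L)^j. \tag{3.3}
$$

This also settles parts 2 and 3 for $\delta=0$, so let $\delta>0$.

The map $F\mapsto U^{-j}FU^{-j}$ takes preconditioners in the norm $\mathcal P_\theta$ to preconditioners in the norm $\mathcal P_{\theta-j}$, since $\mathcal P_{\theta-j}^{1/2}U^{-j}\mathcal P_\theta^{-1/2}$ is orthogonal. This map and its inverse preserve the depth, the constant, symmetry and definiteness. They raise the outer degree by at most $2|j|$. By Lemma 3.1, after scaling and possibly exchanging the two components, we may therefore replace $\mathcal P_\theta$ by

$$
N(L)=\operatorname{diag}(Y^{1+\delta},Y^{1-\delta})
$$

at the cost of a factor 36 in $\beta$.

*Lower bounds.* Apply Theorem 2.2 at $\lambda_0$. The polynomials have degree at most $D=m+2|j|$. We may assume $\Lambda\ge c_1=(2c_0)^{D+1}$, since otherwise the claims are trivial. As $N(\lambda_0)\le4I$, the singular values of $f(\lambda_0)$ are at least $1/4$.

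For part 2, let $g$ be the $(1,1)$ entry of $G_2$. Since $f(\lambda_0)$ is positive definite, $g(\lambda_0)\ge1/4$. For eigenvalues $\mu\ge1$,

$$
|g(\mu)|\le E\,c_0\mu\,(1+\mu)^{-1-\delta}\le c_0E\mu^{-\delta}.
$$

Lemma 2.3 with $a=\Lambda$ gives $1/4\le(D+1)2^Dc_0E\,(\Lambda/c_1)^{-\delta}$, which is the claim.

For part 3, some entry $g$ in the first row of $G_0+G_1$ has $|g(\lambda_0)|\ge1/6$. For eigenvalues $\mu\ge1$, the first two estimates of Theorem 2.2 give

$$
|g(\mu)|\le E\mu^{-1}+E\,(c_0\mu)^{1/2}\mu^{-(1+\delta)/2}\le2c_0E\mu^{-\delta/2},
$$

and we conclude as before.

*Upper bounds.* Let $A=L+sI$ with $s\ge1$, and let $Z=A^{1/2}R_sA^{1/2}$. Then $k\ge1$ steps of the Chebyshev iteration give the symmetric approximate inverse

$$
X_s=A^{-1/2}(I-\Delta_s)A^{-1/2},\qquad
\Delta_s=\frac{T_k\big(((2-q)I-2Z)/q\big)}{T_k((2-q)/q)},\qquad
\|\Delta_s\|\le\varepsilon=2\rho^k .
$$

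As a polynomial in $Z$, the matrix $I-\Delta_s$ has no constant term. So $X_s$ is a combination of the products $R_s(AR_s)^i$, $0\le i<k$, and has depth $k$ and outer degree 0.

For part 3 take $F=\begin{pmatrix}0&X_1\\X_1&0\end{pmatrix}$. The nonzero blocks of $N(L)^{1/2}FN(L)^{1/2}$ are $I-Y^{\pm\delta/2}\Delta_1Y^{\mp\delta/2}$. Their singular values lie in $[1/2,3/2]$ once $\varepsilon(1+\Lambda)^{\delta/2}\le1/2$. With the least such $k$, the formula $2F$ has the required properties.

For part 2 let first $\delta<1$. Let $s$ run through the numbers $2^i$ with $0\le i\le\lceil\log_2(1+\Lambda)\rceil$. Splitting the sums at $s=1+\lambda$ shows that

$$
\sum_s s^{\delta}(L+sI)^{-1}\sim Y^{-1+\delta},\qquad
\sum_s s^{1-\delta}(L+sI)^{-2}\sim Y^{-1-\delta},
$$

where $\sim$ is spectral equivalence with constants depending only on $\delta$. Hence a multiple of $\sum_s s^\delta R_s$ realizes $Y^{1-\delta}$. Moreover,

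$$
\|(X_s-(L+sI)^{-1})x\|^2\le\varepsilon^2s^{-1}\,x^TY^{-1}x, \tag{3.4}
$$

and therefore

$$
\sum_s s^{1-\delta}\|(X_s-(L+sI)^{-1})x\|^2\le\frac{\varepsilon^2(1+\Lambda)^\delta}{1-2^{-\delta}}\;x^TY^{-1-\delta}x .
$$

Choose the least $k$ for which $\varepsilon^2(1+\Lambda)^\delta$ is below a sufficiently small constant depending on $\delta$. The triangle inequality then gives $\sum_s s^{1-\delta}X_s^2\sim Y^{-1-\delta}$. This formula has depth $n=2k$, and $\rho^{-n}\le C\Lambda^\delta$.

For $\delta=1$ use $\operatorname{diag}(X_1^2,I)$ and (3.4) with $s=1$. □

The norms $\mathcal P_\theta$ are far from being the only robust ones. For example, $\theta$ may be chosen separately for each eigenvalue. The next theorem shows that the integer members of the scale nevertheless account for every robust norm that can be realized at bounded cost.

**Theorem 3.3.** *Assume (2.1). Let $\mathcal P$ be any $\kappa$-robust matrix that is realized with constant $\beta$ by a formula of depth $n$ and outer degree $m$. Put $\Gamma=2\kappa\beta\rho^{-n}$. There is $C=C(m,q,c_0)$ such that, if $\Lambda\ge\Gamma^C$, then*

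$$
\Gamma^{-C}\,\mathcal P_j\le\mathcal P\le\Gamma^{C}\,\mathcal P_j
$$

*for an integer $j$ with $|j|\le m/2$. If $\mathcal P$ is also block diagonal, this holds with $j=0$.*

*Proof.* For numbers or symmetric matrices write $a\lesssim b$ if $a\le\Gamma^{c}b$ with $c=c(m,q,c_0)$. Write $a\approx b$ if $a\lesssim b\lesssim a$. Since $\Gamma\ge2$, constants depending on $m,q,c_0$ are $\lesssim1$, and so is $E$. At finitely many places we use that $\Lambda$ exceeds a suitable fixed power of $\Gamma$.

Exact solves are admissible, so $\mathcal P^{-1}\le f(L)\le\beta\mathcal P^{-1}$. Hence (2.2) holds with $N=f^{-1}$, and the singular values of $f^{1/2}\mathcal Kf^{1/2}$ are $\approx1$ on $\Sigma$. In particular,

$$
w(\mu)=(1+\mu)f(\mu)\quad\text{satisfies}\quad\det w(\mu)\approx1\quad\text{on }\Sigma. \tag{3.5}
$$

We have to find $j$ with $U^{-j}wU^{-j}\approx I$ on $\Sigma$.

*Step 1: a polynomial with nearly constant determinant.* Let $G$ be the symmetric part of the polynomial $G_2$ of Theorem 2.2 at $\lambda_0$. Then $G(\lambda_0)=f(\lambda_0)>0$ and

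$$
\|w^{-1/2}Gw^{-1/2}\|\lesssim1\quad\text{on }\Sigma. \tag{3.6}
$$

Consider the polynomials $\chi=\det G$ and $\tau=\operatorname{tr}(G\mathcal K)$, with coefficients $\chi_i$ and $\tau_i$. By (3.5), (3.6) and the bound on $f^{1/2}\mathcal Kf^{1/2}$, we have $|\chi(\mu)|\lesssim1$ and $|\tau(\mu)|\lesssim1+\mu$ on $\Sigma$. Also $\chi(\lambda_0)\approx1$.

Lemma 2.3 with $a=\Lambda$ gives $|\chi_i|\lesssim\Lambda^{-i}$ and $|\tau_i|\lesssim\Lambda^{1-i}$. Evaluating $\tau$ at $\lambda_0$ improves the bound on its constant term to $|\tau_0|\lesssim1$. Consequently, for complex $\mu$ with $|\mu|\le\Lambda$,

$$
|\chi(\mu)-\chi(\lambda_0)|\lesssim\frac{1+|\mu|}{\Lambda},\qquad|\tau(\mu)|\lesssim1+|\mu| . \tag{3.7}
$$

So there is $\Lambda'\le\Lambda/3$ with $\Lambda'\approx\Lambda$ such that

$$
\chi(\mu)\approx1\quad\text{and}\quad G(\mu)>0\qquad\text{for }-\Lambda'\le\mu\le\Lambda'. \tag{3.8}
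$$

Here the definiteness follows by continuity from $G(\lambda_0)>0$. Note that (3.8) includes negative $\mu$.

*Step 2: the integer $j$.* For complex $z\ne0$ put $\mu=(z-1/z)/2$ and

$$
\gamma(z)=v(z)^TG(\mu)\,v(z)=\sum_{i=-m}^{m+2}\gamma_iz^i .
$$

The coefficients are real, and $z$ and $-1/z$ give the same $\mu$. The matrix $V$ with columns $v(z)$ and $v(-1/z)$ has $(\det V)^2=(z+1/z)^2$. The off-diagonal entry of $V^TGV$ is $G_{11}+2\mu G_{12}-G_{22}=\tau$. Taking the determinant of $V^TGV$, we obtain

$$
\gamma(z)\,\gamma(-1/z)=\tau(\mu)^2+(z+1/z)^2\chi(\mu). \tag{3.9}
$$

For a Laurent polynomial $g$ and $x>0$ let $[g](x)=\max_i|g_i|x^i$. Cauchy's estimate gives $[g](x)\le\max_{|z|=x}|g(z)|$. For Laurent polynomials with exponents of modulus at most $m+2$, we also have $[g](x)\,[\tilde g](x)\le C(m)\,[g\tilde g](x)$. Indeed, rescaling reduces this to $x=1$, where it follows by compactness. Thus (3.7)–(3.9) imply

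$$
[\gamma](x)\,[\gamma](1/x)\lesssim x^2\qquad\text{for }1\le x\le\Lambda, \tag{3.10}
$$

$$
[\gamma](x)\,[\gamma](1/x)\gtrsim x^2\qquad\text{for }1\le x\le\Lambda'. \tag{3.11}
$$

Two different nonzero terms $|\gamma_i|x^i$ are within a factor $2m+3$ of each other only if $\log x$ lies in an interval of length at most $2\log(2m+3)$. We can therefore choose $x_*\in[\Lambda^{1/2},C(m)\Lambda^{1/2}]\subset[1,\Lambda']$ at which one term $|\gamma_k|x_*^k$ exceeds the sum of all the others. By (3.8), both $\gamma(x_*)$ and $\gamma(-x_*)$ are positive. Hence $k$ is even.

Choose $l$ with $[\gamma](1/x_*)=|\gamma_l|x_*^{-l}$. The function $|\gamma_k\gamma_l|\,x^{k-l-2}$ is $\gtrsim1$ at $x_*$ by (3.11). It is $\lesssim1$ at $x=1$ and at $x=\Lambda$ by (3.10). A nonzero exponent would give $\Lambda^{1/2}\lesssim1$, which is excluded. So $k=l+2$ and $|\gamma_k\gamma_l|\approx1$. Write $l=2j$. The range of exponents of $\gamma$ shows that $|j|\le m/2$.

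By (3.10) at $x=1$, all $|\gamma_i|$ are $\lesssim1$. Hence $|\gamma_k|\approx|\gamma_l|\approx1$. Inserting $[\gamma](1/x)\gtrsim x^{-2j}$ and $[\gamma](x)\gtrsim x^{2j+2}$ into (3.10) gives

$$
[\gamma](x)\lesssim x^{2j+2},\qquad[\gamma](1/x)\lesssim x^{-2j}\qquad\text{for }1\le x\le\Lambda. \tag{3.12}
$$

*Step 3: eigenvalues up to $\Lambda'$.* Let $\mu\in\Sigma$ with $\mu\le\Lambda'$, and let $z=\mu+\sqrt{1+\mu^2}\in[1,\Lambda]$. Computing the trace in the orthogonal eigenbasis of $U(\mu)$ and using (3.12), we find

$$
\operatorname{tr}(U^{-j}GU^{-j})=\frac{z^{-2j}\gamma(z)}{1+z^2}+\frac{z^{2j}\gamma(-1/z)}{1+z^{-2}}\lesssim1 .
$$

By (3.8) this matrix is positive definite with determinant $\approx1$, so it is $\approx I$. Now (3.6) gives $U^{-j}wU^{-j}\gtrsim I$, and (3.5) gives $U^{-j}wU^{-j}\approx I$ at $\mu$.

*Step 4: the remaining eigenvalues.* Let $\lambda\in\Sigma$ with $\lambda>\Lambda'$, and take $G_2$ from Theorem 2.2 at this $\lambda$. The polynomial $H=U^{-j}G_2U^{-j}$ has degree at most $D=2m$. For $\mu\in\Sigma\cap[\Lambda'/c_1,\Lambda']$, Step 3 gives

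$$
\|H(\mu)\|\le E\,\|(U^{-j}fU^{-j})(\mu)\|\lesssim\Lambda^{-1}.
$$

Lemma 2.3 with $a=\Lambda'$ then yields $\|H(\lambda)\|\lesssim\Lambda^{-1}(\Lambda/\Lambda')^{2m}\lesssim\Lambda^{-1}$. Since $G_2(\lambda)=f(\lambda)$, we get $U^{-j}wU^{-j}\lesssim I$ at $\lambda$. The reverse inequality follows from (3.5). This proves $\mathcal P\approx\mathcal P_j$.

*Step 5: block diagonal norms.* If $\mathcal P$ is block diagonal, then $J\mathcal PJ=\mathcal P$ for $J=\operatorname{diag}(I,-I)$. Hence $JW^jJ\lesssim W^j$ at the eigenvalue $\Lambda$. Let $b$ be the off-diagonal entry of $W(\Lambda)^j$. Since $\det W=1$,

$$
2+4b^2=\operatorname{tr}(W^{-j}JW^jJ)\lesssim1 .
$$

For $j\ne0$, (3.2) gives $|b|\ge z-1/z=2\Lambda$, which is impossible. So $j=0$. □

## 4. The distributed control problem.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope, and let $0<\nu\le1$. The problem of [11] is to minimize

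$$
\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2
$$

subject to $-\Delta y+y=u$ in $\Omega$ and $\partial y/\partial n=0$ on $\partial\Omega$. We use continuous piecewise linear elements for all three unknowns, on a shape-regular and quasi-uniform family of simplicial meshes. This gives (1.1).

Introduce the unknowns $M^{1/2}y$, $\nu^{1/2}M^{1/2}u$ and $\nu^{-1/2}M^{1/2}p$, and put $L=\sqrt\nu\,M^{-1/2}KM^{-1/2}$. The system matrix becomes

$$
\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad A=\operatorname{diag}(I,I),\qquad B=\begin{pmatrix}L&-I\end{pmatrix}.
$$

The norms (1.2) become $Y$, $I$, $Y$, and elimination of the control gives $\mathcal K$.

A preconditioner $\hat Y_s$ for $\sqrt\nu K+sM$ corresponds to $R_s=M^{1/2}\hat Y_s^{-1}M^{1/2}$. In the original unknowns a word is a product of factors $\sqrt\nu M^{-1}K$ and $\hat Y_s^{-1}M$, multiplied on the right by $M^{-1}$. So no square roots are needed, and exact solves with $M$ are not charged.

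**Lemma 4.1.** *The ratio $\Lambda/(\sqrt\nu\,h^{-2})$ is bounded above and below by positive constants. If $\Lambda\ge1$, then (2.1) holds. These constants and $c_0$ are independent of $h$ and $\nu$.*

*Proof.* Let $k_1\le k_2\le\cdots$ be the eigenvalues of $M^{-1}K$. Constant functions give $k_1=1$. We recall the standard bounds $c\,i^{2/d}\le k_i\le C\,i^{2/d}$. The lower one follows from the min-max principle and Weyl's law. For $i\le c'h^{-d}$, the upper one follows by testing with the interpolants of $i$ bump functions with disjoint supports of diameter comparable to $i^{-1/d}$. For larger $i$ it follows from the inverse inequality.

Hence $k_{i+1}/k_i$ is bounded. The number of nodes is comparable to $h^{-d}$, and the eigenvalues of $L$ are $\sqrt\nu\,k_i$. □

Theorems 3.2 and 3.3 therefore apply with constants independent of $h$ and $\nu$. We now return to the setting of [11], where each of the three unknowns has its own norm. Let $P_y,P_u,P_p>0$ be the matrices of these norms in the scaled unknowns, and put $X=\operatorname{diag}(P_y,P_u)$. Brezzi's conditions with a common constant $\kappa\ge1$ are

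$$
A\le\kappa X,\qquad x^TXx\le\kappa\,x^TAx\ \ \text{on }\ker B,\qquad
\kappa^{-1}P_p\le BX^{-1}B^T\le\kappa P_p . \tag{4.1}
$$

By [11, Lemma 4.1] and its discrete version, they hold for $(Y,I,Y)$ with $\kappa=3/2$. These norms are realized with depth at most 1 and outer degree 0. The following theorem is the converse.

**Theorem 4.2.** *Let $P_y,P_u,P_p$ satisfy (4.1). Suppose that each is realized with constant $\beta$ by a formula of depth at most $n$ and outer degree at most $m$. Put $\Gamma=2\kappa\beta\rho^{-n}$. There is $C=C(m,q,c_0)$ such that, if $\Lambda\ge\Gamma^C$, then*

$$
\Gamma^{-C}Y\le P_y\le\Gamma^CY,\qquad\Gamma^{-C}I\le P_u\le\Gamma^CI,\qquad\Gamma^{-C}Y\le P_p\le\Gamma^CY .
$$

*Proof.* We use the notation $\lesssim$ from the proof of Theorem 3.3. Let $1/p_y$, $1/p_u$, $1/p_p$ be the symbols of the three formulas. Then $P_y\approx p_y(L)$, and likewise for the other two. For an eigenvector $e$ with eigenvalue $\mu$, the vector $(e,\mu e)$ lies in $\ker B$. So (4.1) gives, on $\Sigma$,

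$$
p_y\gtrsim1,\qquad p_u\gtrsim1,\qquad p_y+\mu^2p_u\lesssim1+\mu^2,\qquad p_p\approx\frac{\mu^2}{p_y}+\frac1{p_u}. \tag{4.2}
$$

In particular, $p_u\approx1$ for $\mu\ge\lambda_0$.

To treat $\mu<\lambda_0$, apply Theorem 2.2 at $\lambda_0$ to the formula for $P_u$, with $N=p_u$. The polynomial $g=G_0+G_1$ satisfies $g(\lambda_0)\approx1$ and $|g|\lesssim\Lambda^{1/2}$ on $\Sigma$. By Lemma 2.3, $|g_i|\lesssim\Lambda^{1/2-i}$. Hence $|g-g(\lambda_0)|\lesssim\Lambda^{-1/2}$ on $[0,1]$. For eigenvalues $\mu<\lambda_0$, Theorem 2.2 now gives

$$
1\lesssim g(\mu)\lesssim p_u(\mu)^{-1}+p_u(\mu)^{-1/2}.
$$

Thus $p_u\approx1$ on all of $\Sigma$.

By (4.2) it follows that $p_p\gtrsim1$ and $p_yp_p\approx\mu^2+p_y\approx1+\mu^2$. The matrix

$$
\begin{pmatrix}1/p_y&\mu/\sqrt{p_yp_p}\\ \mu/\sqrt{p_yp_p}&-1/p_p\end{pmatrix} \tag{4.3}
$$

therefore has entries of modulus $\lesssim1$ and a determinant of modulus $\approx1$. So $\operatorname{diag}(P_y,P_p)$ is robust for $\mathcal K$ with a constant $\lesssim1$. It is block diagonal, and Theorem 3.3 gives $P_y\approx P_p\approx Y$. □

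The exponential dependence on $n$ cannot be avoided. Let $n=2k$ and $s=\rho^{-n}$. By (3.4), multiples of $sR_s$ and $X_1^2+s^{-1}R_1$ realize the norms with symbols

$$
p_y=\frac{\mu+s}{s},\qquad p_p=\frac{s(1+\mu)^2}{1+\mu+s},
$$

with $\beta$ depending only on $q$. Together with $p_u=1$ these symbols satisfy (4.2), and hence (4.1), with absolute constants. For $\mu\ge s$ they differ from $1+\mu$ by a factor of order $\rho^{-n}$.

Finally, consider the alternative mentioned at the end of [11], where $X=A$. Its Schur complement is $S=BB^T=I+L^2$.

**Corollary 4.3.** *Fix bounds on $\beta$ and on the outer degree, the former sufficiently large in terms of $q$. As $\nu^{1/4}/h\to\infty$, the least number of preconditioner calls with which a formula realizes $S$ is*

$$
(2+o(1))\,\frac{\log(\nu^{1/4}/h)}{\log(1/\rho)} .
$$

*Proof.* We have $Y^2/2\le S\le Y^2$, which is the estimate of [9]. If $F$ realizes $S$, then by Lemma 3.1 a multiple of $\operatorname{diag}(I,F)$ realizes $\mathcal P_{-1/2}$. The number of calls is at least the depth, so Theorem 3.2 and Lemma 4.1 give the lower bound. It is attained by a multiple of $X_1^2$, whose number of calls equals its depth. □

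## 5. Concluding remarks.

The use of an elliptic operator as preconditioner for a mass matrix in [11] was presented there as a profitable choice. Under the hypothesis (1.3) of that paper it is forced. Among fixed formulas of bounded degree, every robust choice of separate norms for state, control and adjoint state is equivalent to (1.2) on fine meshes. If the mass matrix is kept, then the factorization of [9] with inner Chebyshev iterations uses asymptotically the fewest calls at bounded outer degree, and additional shifts do not help.

For coupled norms on the state and the adjoint state, the remaining freedom comes from the symmetry (3.1). The preconditioners (3.3) need only two elliptic calls, but for $j\ne0$ they also use exact mass solves. We claim no practical advantage for them.

The lower bounds concern formulas that are valid for every admissible family. They do not cover nonlinear inner iterations, or constructions that exploit further properties of one particular solver, such as a contraction estimate in $L^2$. The growth in Corollary 4.3 is also slow when the inner preconditioner is good. For $q=0.1$ one has $1/\rho\approx38$, so that asymptotically one more call is needed each time $h$ is divided by about 6. The exponents $C$ in Theorems 3.3 and 4.2 have not been optimized.
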